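# A Short Convergence Proof for a Bundle Method on Augmented Lagrangian Duals

Claude

*Autonomous unpublished manuscript*

**Abstract** Cordova, de Oliveira and Sagastizábal introduced an inexact proximal bundle method for augmented Lagrangian duals of nonconvex problems. We give a short, self-contained proof of its primal and dual convergence under their assumptions: continuous data on a compact set, and uniformly bounded subproblem errors. Some cluster point of the primal iterates is feasible and optimal up to the asymptotic error, whether or not the dual problem has a solution. Every cluster point of the dual centers is likewise approximately optimal. The proof uses no subdifferential calculus and no earlier convergence theorem. One auxiliary inequality in the original dual theorem is stated there for a whole sequence. We prove it along a subsequence, and show by two examples that the whole-sequence version is false.

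**Keywords** Bundle methods · Augmented Lagrangian duals · Inexact oracles · Primal recovery

**Mathematics Subject Classification (2020)** 65K10 · 90C26 · 49J52

## 1 Introduction

Consider the problem

$$\mathtt{PV}:=\min_{x\in X}\varphi(x)\quad\text{s.t.}\quad h(x)=0, \tag{1}$$

where $X\subset\mathbb R^n$ is compact, $\varphi:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are continuous, and a feasible point exists. Nothing is assumed convex. Fix an *augmenting function*, that is, a continuous $\sigma:\mathbb R^m\to\mathbb R$ with

$$\sigma(0)=0\quad\text{and}\quad\sigma(v)>0\ \text{ for }v\ne0. \tag{2}$$

For $u=(y,r)\in\mathbb R^m\times\mathbb R$, the generalized augmented Lagrangian [RW98, Chap. 11K] is

$$L(x,u):=\varphi(x)+\langle u,g(x)\rangle,\qquad g(x):=\big(h(x),\sigma(h(x))\big),$$

and the dual problem is

$$\mathtt{DV}:=\sup_u q(u),\qquad q(u):=\min_{x\in X}L(x,u). \tag{3}$$

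Since $g$ vanishes at feasible points, $\mathtt{DV}\le\mathtt{PV}$.

Cordova, de Oliveira and Sagastizábal [COS22] solve (3) by a proximal bundle method that minimizes $L(\cdot,u)$ only approximately. Their main result, Theorems 5 and 7 of that work, says that the method solves both (1) and (3) up to the error of those minimizations. The primal conclusion needs no dual solution, a feature known earlier for modified subgradient methods [BIM13]. All our references to [COS22] concern the manuscript version; we have not compared it with the journal text.

The proof in [COS22], the only one we know of, starts on the dual side. It translates the algorithm into the general framework for inexact bundle methods of [OSL14] and imports the convergence theory of such methods. It then identifies dual limits through the outer semicontinuity of a "σ-simplex", whose link with optimality rests on an ε-subdifferential formula from [SNH83]. Primal convergence comes last.

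We proceed in the opposite order. One lemma shows that, along a subsequence, the bundle's average infeasibility vanishes while its average cost is asymptotically at most the limiting Lagrangian value. The primal and dual conclusions then follow from one chain of inequalities. The lemma itself is short for two reasons. Compactness of $X$ bounds all slopes in advance. Also, the term involving $r$ has a favorable sign and can be dropped, so the method's two independent stepsizes never have to be compared.

Several ingredients are borrowed:

- The division into serious, null and noise attenuation cases follows [Kiw06] and [OSL14].
- Primal recovery from bundle weights is found in [FK00]. The observation that a vanishing average of $\sigma$ forces feasibility is from [COS22].
- The null-step estimate is classical [Kiw85]. It amounts to a conditional gradient step; see [Lia24].
- Norms of successive centers are compared, through telescoping sums, in [Kiw06] and [Lia24]. We only select iterations at which the norm grows, a device also used for multipliers in [BDM26].
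- The final chain is a limiting form of Everett's argument [Eve63].

We prove every assertion of Theorems 5 and 7 in [COS22], with one necessary correction. The bounds on the average cost in displays (24) and (25) of that paper hold in general only along a subsequence. This affects none of the optimality conclusions.

Section 2 states the method. Section 3 contains the whole convergence proof. Section 4, on which the proof does not depend, justifies the correction. Section 5 concludes.

## 2 The primal-dual bundle method

### 2.1 The algorithm

The method keeps a *center* $(\hat x^k,\hat u^k)$ with $\hat u^k=(\hat y^k,\hat r^k)$, a finite index set $\mathscr B_k$, and two stepsizes $t_y^k,t_r^k$. Write

$$\hat L_k:=L(\hat x^k,\hat u^k),\qquad T_k:=\operatorname{diag}(t_y^kI_m,\,t_r^k),\qquad \|v\|_k^2:=\langle v,T_kv\rangle .$$

Inequalities between diagonal matrices are entrywise. The following is Algorithm 2 of [COS22] with zero stopping tolerance. The stopping test is also applied to $x^1$, as is implicit in the proof of Lemma 2 there.

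---

**Algorithm 1** Inexact primal-dual bundle method

**Parameters.** $\kappa\in(0,1)$, $\beta\in[\frac12,1)$, and stepsizes $T_1\ge T_{\min}$, where $T_{\min}$ has a positive diagonal.

**Step 0: Initialization.** Take $u^1\in\mathbb R^m\times\mathbb R_+$ and an approximate minimizer $x^1\in X$ of $L(\cdot,u^1)$. Stop if $h(x^1)=0$. Set $(\hat x^1,\hat u^1)=(x^1,u^1)$, $\mathscr B_1=\{1\}$, $\mathtt{na}=0$, $k=1$.

**Step 1: Dual iterate.** Over the unit simplex indexed by $\mathscr B_k$, find a minimizer $\alpha^k$ of

$$\sum_j\alpha_jL(x^j,\hat u^k)+\frac12\Big\|\sum_j\alpha_jg(x^j)\Big\|_k^2 . \tag{4}$$

Set

$$G^k=(G_y^k,G_r^k):=\sum_j\alpha_j^kg(x^j),\qquad u^{k+1}:=\hat u^k+T_kG^k,\qquad \delta_k:=\min_{j\in\mathscr B_k}L(x^j,u^{k+1})-\hat L_k .$$

The indices attaining this minimum are called *active*.

**Step 2: Noise attenuation.** If $\delta_k<(1-\beta)\|G^k\|_k^2$, keep the center and the bundle, set $T_{k+1}=10T_k$ and $\mathtt{na}=1$, increase $k$, and return to Step 1.

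**Step 3: Primal iterate.** Find an approximate minimizer $x^{k+1}\in X$ of $L(\cdot,u^{k+1})$. Stop if $h(x^{k+1})=0$.

**Step 4: Monotonicity test.** If $L(x^{k+1},u^{k+1})\ge\hat L_k+\kappa\delta_k$, the iteration is *serious*: move the center to $(x^{k+1},u^{k+1})$, set $\mathtt{na}=0$, and choose $T_{k+1}\ge T_k$. Otherwise it is *null*: keep the center and choose $T_{\min}\le T_{k+1}\le T_k$, with $T_{k+1}=T_k$ if $\mathtt{na}=1$.

**Step 5: Loop.** Let $\mathscr B_{k+1}$ consist of $k+1$ and the active indices. Increase $k$ and return to Step 1.

---

**Assumption 1 (Bounded errors)** *There is a possibly unknown $\eta\ge0$ such that each computed point satisfies $L(x^k,u^k)\le q(u^k)+\varepsilon_k$ with $0\le\varepsilon_k\le\eta$.*

This assumption is in force throughout. We denote by $\hat\varepsilon_k$ the error attached to the center $(\hat x^k,\hat u^k)$.

If the algorithm stops at $x^k$, then

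$$\mathtt{DV}\le\mathtt{PV}\le\varphi(x^k)=L(x^k,u^k)\le q(u^k)+\varepsilon_k\le\mathtt{PV}+\varepsilon_k,$$

so $x^k$ and $u^k$ are $\varepsilon_k$-optimal. From now on the algorithm is assumed not to stop.

### 2.2 Basic relations

Let

$$P_k:=\sum_j\alpha_j^k\varphi(x^j)$$

be the average cost of the bundle. Its average infeasibility is $G_r^k=\sum_j\alpha_j^k\sigma(h(x^j))\ge0$.

The $j$th partial derivative of (4) at $\alpha^k$ is $L(x^j,u^{k+1})$. By optimality, only active indices carry positive weight, and therefore

$$\hat L_k+\delta_k=\sum_j\alpha_j^kL(x^j,u^{k+1})=P_k+\langle\hat u^k,G^k\rangle+\|G^k\|_k^2 . \tag{5}$$

Since $r^1\ge0$ and $G_r^k\ge0$, every $\hat r^k$ is nonnegative. Dropping $\hat r^kG_r^k$ from (5) gives

$$P_k\le\hat L_k+\delta_k-\|G^k\|_k^2-\langle\hat y^k,G_y^k\rangle . \tag{6}$$

At serious and null iterations the test in Step 2 has failed, so

$$\delta_k\ge(1-\beta)\|G^k\|_k^2\ge(1-\beta)\langle G^k,T_{\min}G^k\rangle\ge0 . \tag{7}$$

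In particular, $\hat L_k$ is nondecreasing. It has a finite limit $\hat L_\infty$, because $\hat\varepsilon_k\le\eta$ and

$$\hat L_k\le q(\hat u^k)+\hat\varepsilon_k\le\mathtt{DV}+\hat\varepsilon_k . \tag{8}$$

## 3 Convergence analysis

### 3.1 Average cost and average infeasibility

Exactly one of the following cases occurs.

- **(S)** Infinitely many iterations are serious.
- **(N)** All sufficiently late iterations are null.
- **(A)** Finitely many iterations are serious, and infinitely many attenuate noise.

In case (S), let $K$ be the set of serious iterations. Otherwise, let $K$ be the set of all iterations from the moment the center takes its final value.

**Lemma 1 (Limits of the averages)** *Under Assumption 1, if Algorithm 1 does not stop, then $G^k\to0$ along $K$, and there is an infinite set $K^*\subset K$ such that*

$$\limsup_{k\in K^*}P_k\le\hat L_\infty . \tag{9}$$

*In case (S), any infinite subset of $K$ on which $\hat y^k$ is bounded can serve as $K^*$. In case (N), one can take $K^*=K$. In case (A), one can take the attenuation iterations in $K$.*

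*Proof* **Case (S).** For $k\in K$ we have $0\le\kappa\delta_k\le\hat L_{k+1}-\hat L_k\to0$. By (7), both $\delta_k$ and $G^k$ tend to zero along $K$. Hence (6) gives (9) on every infinite subset of $K$ on which $\hat y^k$ is bounded.

If there is no such subset, then $\|y^{k+1}\|\ge\|\hat y^k\|$ for infinitely many $k\in K$. At these iterations, by the Cauchy–Schwarz inequality,

$$\|G^k\|_k^2+\langle\hat y^k,G_y^k\rangle\ \ge\ \langle y^{k+1},G_y^k\rangle=\frac{\langle y^{k+1},\,y^{k+1}-\hat y^k\rangle}{t_y^k}\ \ge\ 0 .$$

Then (6) yields $P_k\le\hat L_k+\delta_k$, and (9) follows again.

**An estimate for null iterations.** Let $W_k(\alpha)$ be expression (4) minus the constant $q(\hat u^k)$, for convex weights $\alpha$ on any of the computed points. Put $w_k:=W_k(\alpha^k)$. The definition of $q$, together with (5) and (8), gives

$$\tfrac12\|G^k\|_k^2\le w_k\le\eta+\delta_k-\tfrac12\|G^k\|_k^2 . \tag{10}$$

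Let iteration $k$ be null, let $s\in[0,1]$, and let $\mathbf e_{k+1}$ put unit weight on the new point. The weights $(1-s)\alpha^k+s\mathbf e_{k+1}$ are admissible at iteration $k+1$, because active indices are kept. Also $W_{k+1}\le W_k$, because the center is unchanged and $T_{k+1}\le T_k$. Expanding the quadratic $W_k$ at $\alpha^k$ and using (5), we get

$$\begin{aligned}
w_{k+1}&\le w_k+s\big[L(x^{k+1},u^{k+1})-\hat L_k-\delta_k\big]+\tfrac{s^2}2\|g(x^{k+1})-G^k\|_k^2\\
&\le w_k-s(1-\kappa)\delta_k+\tfrac{s^2}2\|g(x^{k+1})-G^k\|_k^2 .
\end{aligned} \tag{11}$$

Taking $s=0$ shows that null iterations do not increase $w_k$.

**Case (N).** The sequence $w_k$ is nonnegative and eventually nonincreasing, so $w_k-w_{k+1}\to0$. The stepsizes are bounded and $g$ is bounded on $X$, so the last term of (11) is at most $Ds^2$ for a constant $D$. Thus

$$(1-\kappa)\limsup_k\delta_k\le Ds\quad\text{for every }s\in(0,1].$$

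By (7), $\delta_k\to0$ and $G^k\to0$. As the center is fixed, (6) gives (9) with $K^*=K$.

**Case (A).** After the first attenuation in $K$, the flag $\mathtt{na}$ stays equal to $1$. The stepsizes then never decrease, so both tend to infinity.

At an attenuation iteration, $\delta_k<\frac12\|G^k\|_k^2$. Hence $w_k\le\eta$ by (10), and

$$w_{k+1}\le W_{k+1}(\alpha^k)\le10w_k\le10\eta .$$

Since null iterations do not increase $w_k$, we have $\|G^k\|_k^2\le2w_k\le20\eta$ for all large $k$. Therefore $G^k\to0$. At attenuation iterations, (6) gives $P_k\le\hat L_k-\langle\hat y^k,G_y^k\rangle$. As the center is fixed, (9) follows. □

### 3.2 Primal convergence

As in [COS22], we express the averages with a fixed number of terms:

$$(P_k,G^k)=\sum_{i=1}^{m+2}a_i^k\big(\varphi(x^{i(k)}),\,g(x^{i(k)})\big),\qquad i(k)\in\mathscr B_k, \tag{12}$$

where $a^k$ lies in the unit simplex $\Delta^{m+2}$.

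In [COS22] the quadratic programming solver returns at most $m+2$ positive weights, and $a^k$ lists them, padded with zeros. A representation (12) also exists for any other solver. Indeed, the active vectors $(\varphi(x^j),g(x^j))$ lie in a hyperplane of $\mathbb R^{m+2}$. By Carathéodory's theorem, a convex combination in an affine space of dimension $m+1$ needs at most $m+2$ points. What follows holds for any choice of (12).

Put

$$\underline\varepsilon:=\liminf_{k\to\infty}\hat\varepsilon_k,\qquad\overline\varepsilon:=\limsup_{k\to\infty}\hat\varepsilon_k .$$

The accuracies in [COS22] are upper limits of $\hat\varepsilon_k$ along subsequences, so none of them is smaller than $\underline\varepsilon$.

**Theorem 1 (Primal convergence)** *For problem (1) with $\sigma$ as in (2), suppose that Assumption 1 holds and Algorithm 1 does not stop. There is an infinite set $K'\subset K$ along which $a^k\to\bar a\in\Delta^{m+2}$, $x^{i(k)}\to\bar x^i\in X$ for every $i$, and $\hat x^k\to\hat x^\infty$, with the following properties.*

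*(i) We have $h(\bar x^i)=0$ whenever $\bar a_i>0$, and*

$$\mathtt{DV}\le\mathtt{PV}\le\sum_{i=1}^{m+2}\bar a_i\varphi(\bar x^i)\le\hat L_\infty\le\mathtt{DV}+\underline\varepsilon\le\mathtt{PV}+\underline\varepsilon . \tag{13}$$

*(ii) Any point of least cost among the $\bar x^i$ with $\bar a_i>0$ is feasible and $\underline\varepsilon$-optimal for (1). If $\underline\varepsilon=0$, all $\bar x^i$ with $\bar a_i>0$ solve (1).*

*(iii) If $\bar u$ is a cluster point of $\{\hat u^k\}$, then $K'$ can be chosen so that also $\hat u^k\to\bar u$ along $K'$. In that case $\hat L_\infty=L(\hat x^\infty,\bar u)$ in (13).*

*Proof* By compactness, the set $K^*$ of Lemma 1 contains an infinite set $K'$ along which the stated limits exist. The last coordinate of (12) gives

$$\sum_i\bar a_i\,\sigma(h(\bar x^i))=\lim_{k\in K'}G_r^k=0 .$$

By (2), every $\bar x^i$ with $\bar a_i>0$ is feasible, and so has cost at least $\mathtt{PV}$. This proves the second inequality in (13). The third follows from (9), the fourth from (8), and the outer two are weak duality.

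Item (ii) follows because these costs are all at least $\mathtt{PV}$, while their weighted average is at most $\mathtt{PV}+\underline\varepsilon$.

For (iii), in cases (N) and (A) the center is eventually constant. In case (S), each center is the center of some serious iteration, namely the one that replaces it. So $\hat u^k\to\bar u$ along an infinite subset of $K$, and Lemma 1 lets us take this subset as $K^*$. In every case, continuity of $L$ gives $\hat L_\infty=L(\hat x^\infty,\bar u)$. □

### 3.3 Dual convergence

Lemma 1 supplies the limits of the averages in [COS22, Theorem 5], with the correction announced in the introduction. The remaining assertions of that theorem now follow from (13).

**Theorem 2 (Dual convergence)** *Under the assumptions of Theorem 1, the following holds.*

*(i) If finitely many iterations are serious, then infinitely many are null. The last center $(\hat x,\hat u)$, with error $\hat\varepsilon$, satisfies*

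$$\mathtt{DV}\le L(\hat x,\hat u)\le\mathtt{DV}+\hat\varepsilon\le\mathtt{PV}+\hat\varepsilon\qquad\text{and}\qquad q(\hat u)\ge\mathtt{DV}-\hat\varepsilon .$$

*(ii) If infinitely many iterations are serious, then*

$$\mathtt{DV}\le\lim_kL(\hat x^k,\hat u^k)\le\mathtt{DV}+\underline\varepsilon\le\mathtt{PV}+\underline\varepsilon .$$

*(iii) Every cluster point $\bar u$ of $\{\hat u^k\}$ satisfies $q(\bar u)\ge\mathtt{DV}-\overline\varepsilon$.*

*Proof* The bounds on the Lagrangian values are part of (13).

For each $x\in X$, (8) gives $L(x,\hat u^k)\ge\hat L_k-\hat\varepsilon_k$. Passing to the limit along a subsequence with $\hat u^k\to\bar u$, we obtain

$$L(x,\bar u)\ge\hat L_\infty-\overline\varepsilon\ge\mathtt{DV}-\overline\varepsilon .$$

This proves (iii), and also the bound on $q(\hat u)$ in (i).

Finally, if all late iterations attenuated noise, the bundle would be a fixed finite set of infeasible points. Then $G_r^k$ would stay bounded away from zero, contrary to Lemma 1. □

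## 4 The need for a subsequence

Displays (24) and (25) of [COS22] assert (9) with $K^*=K$. Lemma 1 confirms this in case (N), and in case (S) when $\{\hat y^k\}$ is bounded. We show that it can fail in each remaining situation. Both examples use inexact subproblem solutions allowed by Assumption 1.

We use the following observation. Put all the weight on one index $j$ and form the resulting $u^{k+1}$. If $j$ is the only active index there, then these weights are the unique minimizer of the convex function (4), because its $j$th partial derivative is strictly the smallest.

### 4.1 Example: null iterations interleaved with attenuation

Let $x=(p,a)\in X=[-1,1]\times[0,3]$, with $\varphi(x)=p$, $h(x)=a$ and $\sigma=|\cdot|$. Take $\kappa=\beta=\frac12$, $u^1=0$, $x^1=(0,3)$ and $t_y^1=t_r^1=\frac12$. Stepsizes change only by attenuation. The center will never move, so $\hat L_k=0$.

If both stepsizes equal $\tau/2$ and all the weight is on $(p',a')$, then

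$$\|G^k\|_k^2=\tau a'^2,\qquad L((p,a),u^{k+1})=p+\tau aa' .$$

Put $z_\nu^\pm:=(\pm1,10^{-\nu/2})$. The first iteration has $\delta_1=\|G^1\|_1^2=9$. Let Step 3 return $z_0^+$. Its value is $4<9/2$, so the iteration is null.

The following three iterations then repeat for $\nu=0,1,\dots$. Each cycle starts with a bundle made of $z_\nu^+$ and $z_{\nu-1}^-$, the latter replaced by $x^1$ when $\nu=0$.

| $\tau$ | Weight on | $\delta_k$ | Value of the other bundle point | $\Vert G^k\Vert_k^2$ | Point returned, and its value | Type |
|---|---|---|---|---|---|---|
| $10^\nu$ | $z_\nu^+$ | $2$ | $\sqrt{10}-1$ (or $3$ if $\nu=0$) | $1$ | $z_\nu^-$, $\ 0$ | null |
| $10^\nu$ | $z_\nu^-$ | $0$ | $2$ | $1$ | none | attenuation |
| $10^{\nu+1}$ | $z_\nu^-$ | $9$ | $11$ | $10$ | $z_{\nu+1}^+$, $\ 1+\sqrt{10}$ | null |

At every dual iterate $q=-1$, so Assumption 1 holds with $\eta=6$. In the first row, however, $P_k=1>0=\hat L_\infty$.

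### 4.2 Example: serious iterations with unbounded centers

Let $x=(p,a,b)\in X=[-C,C]\times[-1,1]\times[0,1]$, with $C$ chosen below. Take

$$\varphi(x)=p,\qquad h(x)=(a,b),\qquad\sigma(a,b)=a^2+|b|,$$

together with $\kappa=\frac14$, $T_k=I$ and $u^1=(0,0,1)$.

We prescribe the pairs $(a_k,b_k)$, and hence $g^k:=(a_k,b_k,a_k^2+b_k)$, in consecutive blocks indexed by $N=1,2,4,8,\dots$. Block $N$ consists of

- $N^5$ copies of $(N^{-4},N^{-3})$, followed by
- the pairs $(-1.1^{-i}/N,\,0)$ for $i=I_N,I_N-1,\dots,0$.

Choose $I_N$ so large that $\|g^k\|$ drops by a factor greater than two between the two parts. Such a drop also occurs between blocks. At every other transition, each coordinate of $g^k$ is multiplied by a factor in $[1,1.21]$. Thus

$$\|g^k-\tfrac12g^{k-1}\|<\|g^{k-1}\|\qquad\text{for all }k\ge2. \tag{14}$$

Starting from $\ell_1:=0$, define

$$u^{k+1}:=u^k+g^k,\qquad\ell_{k+1}:=\ell_k+\tfrac14\|g^k\|^2,\qquad p_k:=\ell_k-\langle u^k,g^k\rangle .$$

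Let $x^k:=(p_k,a_k,b_k)$, so that $L(x^k,u^k)=\ell_k$.

*The points are admissible.* Block $N$ adds $O(1/N)$ to $\ell_k$, so $\ell_k$ has a finite limit $\ell_\infty$. It adds $(N,N^2,N^2)+O(1/N)$ to $u^k=(y_1^k,y_2^k,r^k)$. Within block $N$, therefore,

$$y_1^k=O(N),\qquad0\le y_2^k=O(N^2),\qquad N^2/3\le r^k=O(N^2).$$

Since $|a_k|\le1/N$ and $0\le b_k\le N^{-3}$, the sequence $p_k$ is bounded. Take $C\ge\sup_k|p_k|$. Then $q(u^k)\ge-C-(y_1^k)^2/(4r^k)$ is bounded below, so Assumption 1 holds.

*They form a run of Algorithm 1.* Suppose the center is $(x^k,u^k)$ and $\mathscr B_k=\{k-1,k\}$, or $\{1\}$ if $k=1$. Putting all the weight on $k$ produces $u^{k+1}$. For $k\ge2$, (14) gives

$$L(x^{k-1},u^{k+1})-L(x^k,u^{k+1})=\|g^{k-1}\|^2-\|g^k-\tfrac12g^{k-1}\|^2>0 .$$

So $k$ is the only active index, $\delta_k=\|g^k\|^2$, and there is no attenuation. The iteration is serious by the definition of $\ell_{k+1}$, and $\mathscr B_{k+1}=\{k,k+1\}$. This completes the induction.

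*The whole-sequence bound fails.* At the last index of block $N$,

$$u^k=\big(2N,\tfrac43N^2,\tfrac43N^2\big)+O(1),\qquad g^k=(-N^{-1},0,N^{-2}).$$

Along these indices $\langle u^k,g^k\rangle\to-\frac23$. Hence $P_k=p_k\to\ell_\infty+\frac23$, whereas $\hat L_\infty=\ell_\infty$.

## 5 Conclusions

For continuous data on a compact set and bounded subproblem errors, convergence of the method of [COS22] reduces to inequality (6), the null-step estimate (11), and compactness. Dual optimality needs no separate characterization, because the feasible primal limits already give $\hat L_\infty\ge\mathtt{PV}\ge\mathtt{DV}$. Strong duality is not used either. It follows from the analysis: a run with exact subproblem solutions yields $\mathtt{PV}=\mathtt{DV}$, either at termination or through (13).

## References

[BDM26] E. G. Birgin, A. De Marchi and P. Mehlitz. 'Elastically safeguarded augmented Lagrangian methods'. arXiv:2607.02697 (2026).

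[BIM13] R. Burachik, A. Iusem and J. Melo. 'An inexact modified subgradient algorithm for primal-dual problems via augmented Lagrangians'. In: *Journal of Optimization Theory and Applications* 157.1 (2013), pp. 108–131.

[COS22] M. Cordova, W. de Oliveira and C. Sagastizábal. 'Revisiting augmented Lagrangian duals'. In: *Mathematical Programming* 196 (2022), pp. 235–277. Manuscript: optimization-online.org/2020/03/7709.

[Eve63] H. Everett. 'Generalized Lagrange multiplier method for solving problems of optimum allocation of resources'. In: *Operations Research* 11.3 (1963), pp. 399–417.

[FK00] S. Feltenmark and K. C. Kiwiel. 'Dual applications of proximal bundle methods, including Lagrangian relaxation of nonconvex problems'. In: *SIAM Journal on Optimization* 10.3 (2000), pp. 697–721.

[Kiw85] K. C. Kiwiel. *Methods of Descent for Nondifferentiable Optimization*. Lecture Notes in Mathematics 1133. Springer, 1985.

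[Kiw06] K. C. Kiwiel. 'A proximal bundle method with approximate subgradient linearizations'. In: *SIAM Journal on Optimization* 16.4 (2006), pp. 1007–1023.

[Lia24] J. Liang. 'Primal-dual proximal bundle and conditional gradient methods for convex problems'. arXiv:2412.00585 (2024).

[OSL14] W. de Oliveira, C. Sagastizábal and C. Lemaréchal. 'Convex proximal bundle methods in depth: a unified analysis for inexact oracles'. In: *Mathematical Programming* 148 (2014), pp. 241–277.

[RW98] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[SNH83] J.-J. Strodiot, V. H. Nguyen and N. Heukemes. 'ε-Optimal solutions in nondifferentiable convex programming and some related questions'. In: *Mathematical Programming* 25.3 (1983), pp. 307–328.
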